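# On the Depth Efficiency of Convolutional Arithmetic Circuits: A Degree Count

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth is believed to let a network express compactly what a shallow network can express only at great size. Cohen, Sharir and Shashua established a strong form of this belief for convolutional arithmetic circuits: for almost all weights, the tensor computed by a deep network has exponential CP-rank. Their proof follows matrix ranks through the layers. The simplest later proofs follow one special weight setting through the layers, and then invoke the theorem on zero sets of multivariate polynomials. We give a proof that needs neither step. After a single variable $t$ is added to suitable weights, the relevant matrix has higher degree in $t$ on its diagonal than off it, so it is singular for only finitely many $t$. One application of Fubini's theorem completes the proof. The same count covers weight sharing, approximation, and networks of intermediate depth, with the original bounds in every case.

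## 1 Introduction

A basic way to measure the value of depth is to ask how large a shallow network must be to reproduce a deep one. Most answers exhibit particular functions that are expensive for the shallow network. Cohen et al. (2016) obtained an answer that applies to *almost all* weights of the deep network. They considered convolutional arithmetic circuits, which have linear activation and product pooling. A shallow circuit of this type computes a CP decomposition of a tensor, and a deep one computes a Hierarchical Tucker (HT) decomposition. Their main theorem says that outside a set of weights of measure zero, the latter has exponential CP-rank.

The original proof arranges each intermediate tensor as a matrix and shows, level by level, that its rank is high almost everywhere. This takes two lemmas on generic rank, together with the multiplicativity of rank under Kronecker products. The simplest proof we know of is that of Bentkamp et al. (2019), whose approach also appears in Cohen and Shashua (2017) and, for tensor trains, in Khrulkov et al. (2018). It reduces the theorem to the non-vanishing of one determinant, and then takes two further steps. First, it constructs a *witness*, i.e. a special weight setting, and evaluates the network on it by induction over the layers. Second, it passes from the witness to almost all weights through the theorem that a non-zero multivariate polynomial vanishes on a set of measure zero. That theorem is usually proven by another induction, over the variables.

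In this paper we keep the reduction to a determinant and replace both further steps by one comparison of degrees. Starting from arbitrary weights, we add $t$ to the diagonal weights of the first convolution and to all weights above it. Multiplying out shows that *the diagonal entries of the matrix have degree $2N-1$ in $t$, and all other entries have lower degree*, where $N$ is the order of the tensor. The determinant therefore has finitely many roots. We compute no intermediate tensor or intermediate rank, use no Kronecker product, and need only the fact that a non-zero polynomial in one variable has finitely many roots.

Sec. 2 fixes notation, and sec. 3 recalls the networks. Sec. 4 states the results and explains the idea, and sec. 5 concludes. Intermediate depths are treated in app. A, complete proofs are in app. B, and earlier work is discussed in app. C.

## 2 Preliminaries

We write $[k]$ for $\{1,\ldots,k\}$. Vectors are set in bold, and their coordinates in regular type. A *tensor* $\mathcal A$ of order $N$ and dimension $M$ is a real array with entries $\mathcal A_{d_1\ldots d_N}$, where $d_i\in[M]$. The *tensor product* of tensors of orders $P$ and $Q$ is given by
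$$(\mathcal A\otimes\mathcal B)_{d_1\ldots d_{P+Q}}=\mathcal A_{d_1\ldots d_P}\,\mathcal B_{d_{P+1}\ldots d_{P+Q}}.$$
The *CP-rank* of $\mathcal A$ is the least number of tensors of the form $\mathbf v^{(1)}\otimes\cdots\otimes\mathbf v^{(N)}$ that sum to $\mathcal A$.

Measure always means Lebesgue measure, and a *continuous distribution* is one that has a density. We use Fubini's theorem in the following form: *a closed set that meets every line of one fixed direction in finitely many points has measure zero*. To see this, take that direction as the first coordinate axis and integrate the indicator of the set over the first coordinate first.

## 3 Convolutional Arithmetic Circuits

The models in this section are those of Cohen et al. (2016). An input consists of $N=2^L$ vectors $\mathbf x_1,\ldots,\mathbf x_N\in\mathbb R^s$, where $L\ge1$. Given *representation functions* $f_1,\ldots,f_M:\mathbb R^s\to\mathbb R$, a network assigns to class $y$ the score
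$$h_y(\mathbf x_1,\ldots,\mathbf x_N)=\sum_{d_1,\ldots,d_N=1}^M\mathcal A^y_{d_1\ldots d_N}\prod_{i=1}^N f_{d_i}(\mathbf x_i).\tag{1}$$
The architecture determines how the *coefficient tensor* $\mathcal A^y$ depends on the weights.

### 3.1 Shallow Network and CP Decomposition

*CP model* has one hidden layer with $Z$ channels. It computes
$$\mathcal A^y=\sum_{z=1}^Z a^y_z\;\mathbf a^{z,1}\otimes\cdots\otimes\mathbf a^{z,N},\qquad \mathbf a^{z,i}\in\mathbb R^M,\tag{2}$$
so its coefficient tensors are those of CP-rank at most $Z$.

### 3.2 Deep Network and Hierarchical Decomposition

*HT model* has $L$ hidden layers, with $r_0,\ldots,r_{L-1}\ge1$ channels. We consider one class $y$ at a time, and accordingly put $r_L=1$. For each level $l=0,\ldots,L$, location $j\in[N/2^l]$ and channel $\gamma\in[r_l]$, there is a weight vector $\mathbf a^{l,j,\gamma}$. It lies in $\mathbb R^M$ if $l=0$, and in $\mathbb R^{r_{l-1}}$ otherwise. The model computes
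$$
\begin{aligned}
\phi^{0,j,\gamma}&=\mathbf a^{0,j,\gamma},\\
\phi^{l,j,\gamma}&=\sum_{\alpha=1}^{r_{l-1}}a^{l,j,\gamma}_\alpha\;\phi^{l-1,2j-1,\alpha}\otimes\phi^{l-1,2j,\alpha}\qquad(l=1,\ldots,L),\\
\mathcal A^y&=\phi^{L,1,1}.
\end{aligned}\tag{3}
$$
The pairs $(l,j)$ are the nodes of a binary tree, in which $(l,j)$ has children $(l-1,2j-1)$ and $(l-1,2j)$. There are $N$ leaves and $N-1$ internal nodes. A *configuration* is the list of all weights, viewed as a point in Euclidean space.

### 3.3 Shared Coefficients

In the *shared* model, $\mathbf a^{l,j,\gamma}=\mathbf a^{l,\gamma}$ does not depend on the location $j$. A configuration then lists the vectors $\mathbf a^{l,\gamma}$, and measure refers to this smaller space.

## 4 Theorems of Network Capacity

The following theorem and corollary form the main result of Cohen et al. (2016).

**Theorem 1.** *Let $\mathcal A^y$ be given by eq. 3, and put $r:=\min\{r_0,M\}$. For all configurations outside a set of measure zero, the CP-rank of $\mathcal A^y$ is at least $r^{N/2}$. This holds both with and without sharing.*

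**Corollary 1.** *Let $f_1,\ldots,f_M\in L^2(\mathbb R^s)$ be linearly independent, and draw the weights of HT model, shared or not, from a continuous distribution. With probability one, $h_y$ is at positive $L^2$ distance from the set of score functions of CP models with fewer than $r^{N/2}$ channels.*

Our proof moves the weights in one fixed direction. Let $\boldsymbol\delta$ be the configuration with
$$\delta^{l,j,\gamma}_\alpha=\begin{cases}1&\text{if } l\ge1\text{ or }\alpha=\gamma,\\0&\text{otherwise.}\end{cases}\tag{4}$$
This rule does not involve $j$, so $\boldsymbol\delta$ is also a shared configuration. The proof yields two more facts at no extra cost.

**Proposition 1.** *The following hold with or without sharing.*

1. *For every configuration $\mathbf w$, there are at most $(2N-1)\,r^{N/2}$ values of $t\in\mathbb R$ for which $\mathbf w+t\boldsymbol\delta$ generates a tensor of CP-rank less than $r^{N/2}$.*
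2. *The CP-rank of $\mathcal A^y$ never exceeds $r_0^{N/2}$. Hence if $r_0\le M$, the bound of thm. 1 is an equality almost everywhere.*

### 4.1 Proof Sketch

The mechanism is already visible for $N=2$. Here $\mathcal A^y$ is a matrix, with entries of the form $\sum_\alpha a_\alpha\,p^\alpha_u\,q^\alpha_v$. Adding $t\boldsymbol\delta$ to the weights turns this entry into
$$\sum_{\alpha=1}^{r_0}(a_\alpha+t)\,\big(p^\alpha_u+t\,\mathbf 1[\alpha=u]\big)\,\big(q^\alpha_v+t\,\mathbf 1[\alpha=v]\big).$$
A summand is cubic in $t$ exactly when $u=\alpha=v$. The top-left $r\times r$ block thus has cubics on its diagonal and lower degrees elsewhere. Its determinant has degree $3r$, and so has finitely many roots.

For general $N$, an entry of $\mathcal A^y$ is a sum of products with one factor for each node of the tree. Every internal node contributes a $t$. A product therefore reaches full degree exactly when each pair of sibling leaves passes the test $u=\alpha=v$. If we index rows by the left siblings and columns by the right siblings, full degree again occurs exactly on the diagonal. App. B.1 gives the complete argument.

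Corollary 1 follows because the same determinant is a continuous function of the score function, and vanishes on every small CP model.

### 4.2 Generalization

Cohen et al. (2016) also compare any two depths $L_1>L_2$. For this it suffices to replace the condition $l\ge1$ in eq. 4 by $l\ge L_2$, and to repeat each row and column index along a block of leaves. The statements are in app. A.

## 5 Discussion

We have derived the depth efficiency of convolutional arithmetic circuits from the distributive law, a comparison of degrees, and Fubini's theorem. The witness proofs were already short, and ours uses the same matrix as they do. The saving is that the two remaining tasks, showing that the determinant can be non-zero and showing that it is almost always non-zero, are done by a single observation about one formula.

The argument also shows how little randomness the theorem needs. By proposition 1, an adversary may choose all the weights, and one continuously distributed scalar perturbation, however small, still gives exponential CP-rank with probability one. As in the original work, the approximation statement is qualitative: the distance in corollary 1 is positive, but no uniform lower bound on it is claimed.

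## Appendix A. Generalized Theorem of Network Capacity

A *truncated decomposition with $K$ levels*, where $1\le K\le L$, follows eq. 3 up to level $K-1$ and then joins all remaining locations at one root:
$$\mathcal A=\sum_{\alpha=1}^{r_{K-1}}a^{K,1,1}_\alpha\bigotimes_{j=1}^{N/2^{K-1}}\phi^{K-1,j,\alpha}.\tag{5}$$
It describes a network with $K$ hidden layers, the last of which has $r_{K-1}$ channels. The cases $K=1$ and $K=L$ are CP model and HT model. The next two statements are also due to Cohen et al. (2016).

**Theorem 2.** *Let $1\le L_2<L_1\le L$. Let $\mathcal A$ be generated by a truncated decomposition with $L_1$ levels and channel numbers $r_0,\ldots,r_{L_1-1}$, shared or not. Put $r:=\min\{r_0,\ldots,r_{L_2-1},M\}$. For all configurations outside a set of measure zero, every truncated decomposition of $\mathcal A$ with $L_2$ levels has at least $r^{2^{L-L_2}}$ channels in its last hidden layer.*

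**Corollary 2.** *In the setting of thm. 2, let $f_1,\ldots,f_M\in L^2(\mathbb R^s)$ be linearly independent, and draw the weights of the deeper network from a continuous distribution. With probability one, its score function is at positive $L^2$ distance from the set of score functions of networks with $L_2$ hidden layers and fewer than $r^{2^{L-L_2}}$ channels in the last one.*

## Appendix B. Proofs

### B.1 Proof of Theorem 1 and Proposition 1

**Proof of theorem 1.** Put $n=N/2$ and $R=r^n$. For a tensor $\mathcal A$, let $\langle\mathcal A\rangle$ be the $R\times R$ matrix
$$\langle\mathcal A\rangle_{uv}=\mathcal A_{u_1v_1\ldots u_nv_n},\qquad u,v\in[r]^n.$$
If $\mathcal A$ is a tensor product of vectors, this entry is a function of $u$ times a function of $v$, so the matrix has rank at most one. By linearity, $\det\langle\mathcal A\rangle=0$ whenever $\mathcal A$ has CP-rank less than $R$. It thus suffices to show that the closed set $S$ of configurations with $\det\langle\mathcal A^y\rangle=0$ has measure zero.

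*Multiply out.* Expanding eq. 3 amounts to choosing a summation index $\alpha(\nu)\in[r_{l-1}]$ at each internal node $\nu=(l,j)$. The index chosen at a node becomes the channel of both its children. Write $\gamma(\nu)$ for the index chosen at the parent of $\nu$, with $\gamma(\nu)=1$ at the root, and put $\alpha(0,i)=d_i$ at the leaves. Then
$$\mathcal A^y_{d_1\ldots d_N}=\sum_{\text{choices}}\ \prod_{\nu}a^{\nu,\gamma(\nu)}_{\alpha(\nu)},\tag{6}$$
where the product runs over all $2N-1$ nodes.

*Count degrees.* Fix any configuration $\mathbf w$ and replace it by $\mathbf w+t\boldsymbol\delta$. In eq. 6, this adds $t$ to the factor of every internal node, and to the factor of a leaf exactly when its index equals the one chosen at its parent. A product is monic of degree $2N-1$ if all its factors receive $t$, and has lower degree otherwise. In the entry $\langle\mathcal A^y\rangle_{uv}$, the first case occurs exactly for the choices satisfying
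$$u_j=\alpha(1,j)=v_j\qquad\text{for all }j\in[n].$$
If $u\ne v$ there is no such choice. If $u=v$ there is at least one, because $u_j\le r\le r_0$. Since the leading coefficients are all $1$, they cannot cancel. The diagonal entries therefore have degree exactly $2N-1$, and all other entries have lower degree.

*Conclude.* In the expansion of $\det\langle\mathcal A^y\rangle$ over permutations, the product of the diagonal entries has degree $(2N-1)R$, and every other term has lower degree. The determinant is thus a non-zero polynomial in $t$, with at most $(2N-1)R$ roots. So $S$ meets every line of direction $\boldsymbol\delta$ in finitely many points, and has measure zero by Fubini's theorem.

The argument never required different nodes to have distinct weights, and $\boldsymbol\delta$ is a shared configuration. It therefore applies unchanged in the shared space. ∎

**Proof of proposition 1.** Part 1 is the root count above. For part 2, collect the terms of eq. 6 according to the indices $\beta_j=\alpha(1,j)$. This gives
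$$\mathcal A^y=\sum_{\beta\in[r_0]^n}c_\beta\bigotimes_{j=1}^n\big(\mathbf a^{0,2j-1,\beta_j}\otimes\mathbf a^{0,2j,\beta_j}\big),$$
where the scalars $c_\beta$ depend only on the weights of internal nodes. This is a CP decomposition with $r_0^{N/2}$ terms. ∎

### B.2 Proof of Theorem 2

Put $k=L_2$, $q=2^{k-1}$, $n=2^{L-k}$ and $R=r^n$. For a tensor $\mathcal B$ of order $N$, now define
$$\langle\mathcal B\rangle_{uv}=\mathcal B_{\underbrace{u_1\ldots u_1}_{q}\,\underbrace{v_1\ldots v_1}_{q}\ \ldots\ \underbrace{u_n\ldots u_n}_{q}\,\underbrace{v_n\ldots v_n}_{q}},\qquad u,v\in[r]^n.$$
Each summand of eq. 5 with $K=k$ is a tensor product of $2n$ tensors of order $q$, so its matrix has rank at most one. Hence $\det\langle\mathcal B\rangle=0$ whenever $\mathcal B$ has a $k$-level decomposition with fewer than $R$ channels in its last hidden layer.

Eq. 6 holds for the deeper tensor $\mathcal A$, with the product running over the $D$ nodes of its tree. Since $k<L_1$, this tree has $n$ nodes $(k,j)$ at level $k$. In the entry $\langle\mathcal A\rangle_{uv}$, half the leaves under $(k,j)$ carry the index $u_j$, and the other half carry $v_j$.

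Starting from any configuration, add $t$ to $a^{l,j,\gamma}_\alpha$ whenever $l\ge k$ or $\alpha=\gamma$. All factors of a product receive $t$ exactly when every node below level $k$ has the same index as its parent. Equivalently, $\alpha(\cdot)$ must be constant on the subtree rooted at each $(k,j)$, leaves included. This is impossible if $u\ne v$. It is possible if $u=v$, because $u_j\le r\le r_{l-1}$ for $l=1,\ldots,k$.

The diagonal entries of $\langle\mathcal A\rangle$ thus have degree exactly $D$, and the other entries have lower degree. As before, the determinant has degree $DR$ in $t$, and Fubini's theorem shows that it is non-zero almost everywhere. The shift does not depend on $j$, so the shared case is covered as well. ∎

### B.3 Proof of Corollaries 1 and 2

Since $f_1,\ldots,f_M$ are linearly independent, their span has a dual basis $g_1,\ldots,g_M$, with $\int g_df_e=\mathbf 1[d=e]$. For $h\in L^2\big((\mathbb R^s)^N\big)$, define a tensor $T(h)$ by
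$$T(h)_{d_1\ldots d_N}=\int h(\mathbf x_1,\ldots,\mathbf x_N)\prod_{i=1}^N g_{d_i}(\mathbf x_i)\;d\mathbf x_1\cdots d\mathbf x_N.$$
The map $T$ is continuous by the Cauchy–Schwarz inequality, and it sends a score function (eq. 1) to its coefficient tensor. Hence $F(h):=\det\langle T(h)\rangle$ is continuous on $L^2$. Here $\langle\cdot\rangle$ is the matrix of app. B.1 for corollary 1, and that of app. B.2 for corollary 2.

We showed that $F$ vanishes on the score functions of all the shallower networks in question, so it vanishes on their closure. We also showed that $F$ is non-zero at the deeper network's score function for almost all configurations. With probability one, that function therefore lies outside the closure. ∎

## Appendix C. Related Work

HT decomposition was introduced by Hackbusch and Kühn (2009), who gave a specific tensor separating it from CP decomposition. Thm. 1 and 2 and their corollaries belong to Cohen et al. (2016). So do the ideas of bounding CP-rank by arranging odd modes against even modes, of grouping modes into blocks for intermediate depths, and of deducing inapproximability from matrix rank. Our matrix $\langle\mathcal A\rangle$ is a square submatrix of theirs. We use none of their lemmas.

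The closest earlier proof is that of Bentkamp et al. (2019), who simplified the original argument while formalizing it in Isabelle/HOL. They already work with a single determinant. They show it to be a multivariate polynomial in the weights, evaluate it at a witness, and apply the zero-set theorem. Cohen and Shashua (2017) likewise separate the attainability of a high rank from its genericity, for pooling windows of size four and general partitions of the modes. Sharir et al. (2016) extend the theorem to weights constrained to simplices, and Khrulkov et al. (2018) use a witness for tensor trains.

Our argument is related to these witness proofs. The coefficient of $t^{2N-1}$ in our matrix is its value at $\boldsymbol\delta$, so $\boldsymbol\delta$ is itself a witness. Its pattern of identity weights followed by all-ones weights already appears in the proof of the generalized theorem in Cohen et al. (2016). The difference is that we use the pattern as a direction, and read the degrees directly from eq. 6.

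Eq. 6 also shortens the argument for a reader who prefers to cite the zero-set theorem. Set the leaf weights to $a^{0,j,\gamma}_d=\mathbf 1[d=\gamma]$ and leave all other weights as variables. The off-diagonal entries of $\langle\mathcal A^y\rangle$ vanish, and each diagonal entry is a non-empty sum of monomials. The determinant is then visibly a non-zero polynomial, and nothing above the leaves has to be chosen or evaluated.

The general devices we use are classical. Eq. 6 is the expansion of an arithmetic circuit over its parse trees (Jerrum and Snir, 1982), and Delalleau and Bengio (2011) used monomial expansions to separate deep from shallow sum-product networks. Choosing a direction along which a polynomial has constant leading coefficient is the familiar first step of Noether normalization. Showing that a set is negligible by examining all translates of one line is the method of *probes* in Hunt et al. (1992).

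Finally, Buczyńska et al. (2015) and Buczyńska (2018) study generic matricization ranks for general tree formats, and Levine et al. (2018) bound the matricization ranks of convolutional arithmetic circuits by minimal cuts. Part 2 of proposition 1 is an upper bound of a similar kind, stated for CP-rank itself.
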